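# A short proof of the superlinear convergence of Broyden's method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Aragón Artacho, Belyakov, Dontchev and López on Broyden's method for the generalized equation $f(x)+F(x)\ni 0$ in Hilbert spaces, where $f$ is continuously differentiable and $F$ has closed graph. We assume that $Df$ satisfies a Lipschitz estimate at the solution and that the error of the initial operator is Hilbert–Schmidt. Under strong metric subregularity, one telescoping inequality shows that iterates which stay near the solution converge to it q-superlinearly, with no preliminary proof of linear convergence. Under metric regularity, and for sufficiently accurate initial data, a direct iteration shows that such iterates exist. They are locally unique if the regularity is strong.

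**Keywords.** Generalized equation, Broyden update, metric regularity, strong metric subregularity, Lyapunov function, q-superlinear convergence.

**AMS Subject Classification.** 49J53, 65J15, 90C53.

## 1 Introduction

This paper concerns the generalized equation

$$f(x)+F(x)\ni 0. \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuously Fréchet differentiable, and $F:X\rightrightarrows Y$ has closed graph. We fix a solution $\bar x$ and write $G:=f+F$. The graph of $G$ is then closed as well.

A quasi-Newton method for (1) passes from $x_k$ to a point $x_{k+1}$ with

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni 0, \tag{2}$$

where $B_k:X\to Y$ is a bounded linear operator. Put $s_k:=x_{k+1}-x_k$ and $y_k:=f(x_{k+1})-f(x_k)$. In Hilbert spaces, the update of Broyden [4] is

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)\langle s_k,\cdot\rangle}{\|s_k\|^2}. \tag{3}$$

If $s_k=0$, then $x_k$ solves (1), and for every update considered below we set $B_{k+1}=B_k$. A sequence $\{x_k\}$ obeying (2) and (3) will be called a *Broyden sequence*.

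The choice $B_k=Df(x_k)$ gives the Newton method, which Josephy [13] analyzed under the strong regularity of Robinson [16]. That property is the last of the three recalled next; see [11] for background.

**Definition 1.1** (regularity properties). *At $\bar x$ for $0$, the mapping $G$ is called*

*(a) metrically regular with constant $\lambda>0$ if*

$$d(x,G^{-1}(y))\le\lambda\, d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0); \tag{4}$$

*(b) strongly metrically subregular with constant $\kappa>0$ if*

$$\|x-\bar x\|\le\kappa\, d(0,G(x))\quad\text{for all }x\text{ near }\bar x; \tag{5}$$

*(c) strongly metrically regular if, for some neighborhood $U$ of $\bar x$, the mapping $y\mapsto G^{-1}(y)\cap U$ is single-valued and Lipschitz continuous near $0$.*

We omit the words "at $\bar x$ for $0$" from now on.

For equations, superlinear convergence of Broyden's method is due to Broyden, Dennis and Moré [5] in finite dimensions and to Sachs [17] in Hilbert spaces. Bonnans [3] treated finite-dimensional variational inequalities. Aragón Artacho, Belyakov, Dontchev and López [2, Theorem 4.9] extended the theory to (1) in Hilbert spaces. They assume that $Df$ is Lipschitz continuous near $\bar x$ in the Hilbert–Schmidt norm, that $B_0-Df(\bar x)$ is a Hilbert–Schmidt operator, and that, with $\lambda$ as in (4),

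$$\|B_0-Df(\bar x)\|<1/(2\lambda). \tag{6}$$

Their theorem has three parts:

1. Under strong metric subregularity, a Broyden sequence that converges to $\bar x$ does so q-superlinearly.
2. If metric regularity also holds, such a sequence issues from every point near $\bar x$.
3. Under strong metric regularity, this sequence is locally unique.

Their proof of existence goes through a set-valued fixed point theorem, a theorem on perturbed metric regularity and a partial linearization of $G$. The same route is taken in the recent paper [7]; see also [1] for an extension of the results to constrained problems. The rate is obtained in [2] in the customary stages. Linear convergence makes the errors summable, summability gives the Dennis–Moré condition, and a Dennis–Moré theorem [8, 9] finishes the argument. The explicit rates for equations in [15] also start from linear convergence.

Our proof of the rate replaces these stages by one inequality. Suppose that, for some $L>0$,

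$$\|Df(x)-Df(\bar x)\|\le L\|x-\bar x\|\quad\text{for all }x\text{ near }\bar x. \tag{7}$$

We show that, under strong metric subregularity, the quantity

$$V_k:=\|B_k-Df(\bar x)\|_{HS}^2+L^2\|x_k-\bar x\|^2$$

decreases near $\bar x$ by enough to force superlinear convergence. For existence, we solve (2) by successive approximations applied to $G$ itself, so no linearization or perturbation theorem is needed.

The resulting Theorem 4.2 contains [2, Theorem 4.9] and is somewhat stronger. Condition (7) involves only the operator norm, and the first part needs neither (6) nor convergence of the sequence. The argument also settles a detail in the report version of [2], whose numbering we follow: Proposition 4.8 there is stated for convergent sequences, but its proof uses linear convergence.

Several ingredients are classical. The iteration in Lemma 2.1 is that of Lyusternik and Graves [12], which also underlies the fixed point theorem of [10]. Condition (10) is the bounded deterioration of [5]. Identity (13) is standard in the analysis of Broyden's method; see, e.g., [5, 14]. Estimate (14) is essentially the sufficiency argument of the Dennis–Moré theorem; compare [9] and [6, Theorem 6.3]. The step for which we know no earlier source is to feed (14) back into (13), which yields the decrease of $V_k$. None of the cited results is assumed in the proofs.

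Section 2 treats a single step of (2), Section 3 constructs the iterates, and Section 4 proves the main theorem. Section 5 gives two examples concerning the hypotheses.

We write $\mathbb B_a(x)$ for the closed ball with center $x$ and radius $a$, and $d(x,C)$ for the distance from $x$ to $C$. We abbreviate

$$A:=Df(\bar x),\qquad E_k:=B_k-A,\qquad r_k:=\|x_k-\bar x\|.$$

Convergence is *q-superlinear* if $r_{k+1}\le\varepsilon_kr_k$ for all large $k$, with $\varepsilon_k\to0$. For an operator $T$ between Hilbert spaces, $\|T\|_{HS}^2=\sum_i\|Te_i\|^2$ for any orthonormal basis $\{e_i\}$, and $T$ is *Hilbert–Schmidt* if this sum is finite. Since $\|T\|\le\|T\|_{HS}$, the Lipschitz hypothesis of [2] implies (7).

## 2 Preliminaries

We begin with the solvability of one step.

**Lemma 2.1** (one step). *Let $G$ be metrically regular with constant $\lambda$, and let $0<\mu<1/(2\lambda)$. There is $\gamma\in(0,1)$ such that every sufficiently small ball $O=\mathbb B_a(\bar x)$ has the following property. If $x\in O$ and a bounded linear operator $B$ satisfies $\sup_{z\in O}\|Df(z)-B\|\le\mu$, then the inclusion*

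$$f(x)+B(z-x)+F(z)\ni0 \tag{8}$$

*has a solution $z$ with $\|z-\bar x\|\le\gamma\|x-\bar x\|$. If $G$ is also strongly metrically regular, then (8) has no other solution in $O$.*

*Proof.* Fix $\theta\in(\lambda\mu,1/2)$ and put $\gamma:=\theta/(1-\theta)<1$. Let $a$ be so small that (4) holds on $O\times\mathbb B_{2\mu a}(0)$. With

$$g(z):=f(z)-f(x)-B(z-x),$$

inclusion (8) reads $g(z)\in G(z)$. By the mean value inequality, $g$ is $\mu$-Lipschitz on $O$. Since $g(x)=0$, it maps $O$ into $\mathbb B_{2\mu a}(0)$. Hence, for $u,v,w\in O$,

$$g(u)\in G(w)\ \Longrightarrow\ g(v)\in G(w')\ \text{ for some $w'$ with }\ \|w'-w\|\le\theta\|v-u\|. \tag{9}$$

Indeed, if $u=v$ we take $w'=w$. Otherwise (4) gives $d(w,G^{-1}(g(v)))\le\lambda\|g(v)-g(u)\|<\theta\|v-u\|$.

Start from $z_0:=x$ and $z_1:=\bar x$, so that $g(z_0)=0\in G(z_1)$. Applying (9) successively with $u=z_{j-1}$ and $v=w=z_j$, we obtain points $z_{j+1}$ with

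$$g(z_j)\in G(z_{j+1}),\qquad \|z_{j+1}-z_j\|\le\theta^j\|x-\bar x\|.$$

The construction never leaves $O$, because

$$\|z_{j+1}-\bar x\|\le(\theta+\dots+\theta^j)\|x-\bar x\|\le\gamma\|x-\bar x\|.$$

The sequence $\{z_j\}$ is Cauchy, and its limit $z$ obeys the same bound. As $G$ has closed graph, $g(z)\in G(z)$.

In the strongly regular case, take $a$ so small that, in addition, $G^{-1}(y)\cap\mathbb B_{2a}(\bar x)$ has at most one point whenever $\|y\|\le2\mu a$. Let $u,v\in O$ solve (8). Then (9) with $w=u$ gives $w'\in G^{-1}(g(v))$ with $\|w'-u\|\le\theta\|v-u\|\le a$. Both $w'$ and $v$ lie in $G^{-1}(g(v))\cap\mathbb B_{2a}(\bar x)$, so $w'=v$. Thus $\|v-u\|\le\theta\|v-u\|$, and $u=v$. ∎

## 3 Linear convergence under metric regularity

An induction now recovers the Banach space result [2, Theorem 3.1]. We shall need it only for existence and uniqueness.

**Theorem 3.1.** *Let $G$ be metrically regular with constant $\lambda$, and let $B_0$ satisfy (6). Suppose that the operators in (2) are determined by an update rule such that, for some $c>0$,*

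$$\|E_{k+1}\|\le\|E_k\|+c(r_k+r_{k+1}) \tag{10}$$

*whenever $x_k$ and $x_{k+1}$ lie in a fixed neighborhood of $\bar x$. Then there is a neighborhood $O$ of $\bar x$ such that every $x_0\in O$ starts a sequence in $O$ which satisfies (2) and converges q-linearly to $\bar x$. If $G$ is also strongly metrically regular, no other sequence in $O$ starts at $x_0$ and satisfies (2).*

*Proof.* Fix $\mu$ with $\|E_0\|<\mu<1/(2\lambda)$, take $\gamma$ from Lemma 2.1, and put $M:=2c/(1-\gamma)$. Choose $O=\mathbb B_a(\bar x)$ so small that the lemma and (10) apply on $O$ and

$$\|Df(z)-A\|+\|E_0\|+Ma\le\mu\quad\text{for all }z\in O.$$

We construct the iterates so that

$$x_k\in O\quad\text{and}\quad\|E_k\|+Mr_k\le\|E_0\|+Ma. \tag{11}$$

This holds for $k=0$. If it holds for $k$, then $\|Df(z)-B_k\|\le\mu$ on $O$, so the lemma gives $x_{k+1}$ satisfying (2) with $r_{k+1}\le\gamma r_k$. In particular $x_{k+1}\in O$, and (10) yields

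$$\|E_{k+1}\|+Mr_{k+1}\le\|E_k\|+(2c+M\gamma)r_k=\|E_k\|+Mr_k.$$

Thus (11) holds for $k+1$, and the sequence converges q-linearly. In the strongly regular case, the lemma leaves only one choice of $x_{k+1}$ in $O$ at each step. ∎

## 4 Superlinear convergence of the Broyden update

From here on $X$ and $Y$ are Hilbert spaces. Put $u_k:=s_k/\|s_k\|$, with $u_k:=0$ if $s_k=0$. Formula (3) says that $B_{k+1}s_k=y_k$ and that $B_{k+1}$ agrees with $B_k$ on $u_k^\perp$. The next lemma collects the familiar consequences.

**Lemma 4.1.** *Let (7) hold on a ball $W$ centered at $\bar x$, and let $\{x_k\}$ be a Broyden sequence. If $x_k,x_{k+1}\in W$, then*

$$\|E_{k+1}u_k\|\le\tfrac L2(r_k+r_{k+1}), \tag{12}$$

*and (10) holds with $c=L/2$. If $E_0$ is Hilbert–Schmidt, then so is every $E_k$, and for all $k$*

$$\|E_{k+1}\|_{HS}^2=\|E_k\|_{HS}^2-\|E_ku_k\|^2+\|E_{k+1}u_k\|^2. \tag{13}$$

*Proof.* A step with $s_k=0$ is trivial, so let $s_k\ne0$. From $B_{k+1}s_k=y_k$ we get

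$$E_{k+1}u_k=\int_0^1\big(Df(x_k+ts_k)-A\big)u_k\,dt.$$

For $x_k,x_{k+1}\in W$, the integrand has norm at most $L((1-t)r_k+tr_{k+1})$, which gives (12). Any unit vector can be written as $w+tu_k$ with $w\perp u_k$, $\|w\|\le1$ and $|t|\le1$. Its image under $E_{k+1}$ is $E_kw+tE_{k+1}u_k$, so (12) implies (10).

For (13), compute both Hilbert–Schmidt norms in an orthonormal basis containing $u_k$. The two sums differ only in the term belonging to $u_k$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $X$ and $Y$ be Hilbert spaces, let (7) hold, and let $B_0-Df(\bar x)$ be a Hilbert–Schmidt operator.*

*(i) If $G$ is strongly metrically subregular, there is a neighborhood $O$ of $\bar x$, independent of $B_0$, such that every Broyden sequence lying in $O$ for all large $k$ converges q-superlinearly to $\bar x$. In particular, every Broyden sequence that converges to $\bar x$ does so q-superlinearly.*

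*(ii) If $G$ is strongly metrically subregular and also metrically regular with a constant $\lambda$ for which (6) holds, there is a neighborhood $O$ of $\bar x$ such that every $x_0\in O$ starts a Broyden sequence in $O$ converging q-superlinearly to $\bar x$.*

*(iii) If $G$ is strongly metrically regular and (6) holds for a constant $\lambda$ of metric regularity of $G$, there is a neighborhood $O$ of $\bar x$ such that every $x_0\in O$ starts exactly one Broyden sequence in $O$. This sequence converges q-superlinearly to $\bar x$.*

*Proof.* (i) Choose $O=\mathbb B_a(\bar x)$ so that (5) and (7) hold on $O$ and $6\kappa La\le1$. Suppose that $x_k\in O$ for all $k\ge N$. For these $k$, put

$$d_k:=\|E_ku_k\|+\|E_{k+1}u_k\|,\qquad V_k:=\|E_k\|_{HS}^2+L^2r_k^2.$$

By (2), the set $G(x_{k+1})$ contains $y_k-B_ks_k=(E_{k+1}-E_k)s_k$. Hence (5) gives

$$r_{k+1}\le\kappa d_k\|s_k\|\le\kappa d_k(r_k+r_{k+1}). \tag{14}$$

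In particular, $Lr_{k+1}\le2\kappa La\,d_k\le d_k/3$. Using (13), then (12), and then this bound, we find

$$
\begin{aligned}
\tfrac12d_k^2&\le\|E_ku_k\|^2+\|E_{k+1}u_k\|^2\\
&=\|E_k\|_{HS}^2-\|E_{k+1}\|_{HS}^2+2\|E_{k+1}u_k\|^2\\
&\le\|E_k\|_{HS}^2-\|E_{k+1}\|_{HS}^2+L^2(r_k^2+r_{k+1}^2)\\
&=V_k-V_{k+1}+2L^2r_{k+1}^2\\
&\le V_k-V_{k+1}+\tfrac14d_k^2.
\end{aligned}
$$

Thus $d_k^2\le4(V_k-V_{k+1})$, and summing gives

$$\sum_{k\ge N}d_k^2\le4V_N<\infty.$$

So $d_k\to0$. As soon as $\kappa d_k\le1/2$, inequality (14) yields $r_{k+1}\le2\kappa d_k\,r_k$. This is q-superlinear convergence to $\bar x$.

(ii) By Lemma 4.1, the Broyden update satisfies (10). Theorem 3.1 provides $O$ and a Broyden sequence in $O$ converging to $\bar x$, and (i) gives the rate.

(iii) Strong metric regularity makes $\bar x$ an isolated point of $G^{-1}(0)$. For $x$ near $\bar x$ we therefore have

$$\|x-\bar x\|=d(x,G^{-1}(0))\le\lambda\,d(0,G(x)),$$

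so $G$ is strongly metrically subregular. The proof of (ii) now applies, and the last assertion of Theorem 3.1 gives uniqueness. ∎

## 5 Two examples

The first example concerns condition (6). Let $X=Y=\mathbb R$, $f(x)=x$ and $F\equiv\{0\}$, so that $\bar x=0$ and $\lambda=1$. The constant choice $B_k=1/2$ satisfies (10) and gives equality in (6). It produces $x_{k+1}=-x_k$, so the threshold $1/(2\lambda)$ in Theorem 3.1 cannot be raised. It also shows that bounded deterioration alone does not force iterates staying near $\bar x$ to converge, as the Broyden update does in Theorem 4.2(i).

The second example concerns condition (7). Let $X=Y=\ell^2$, fix a unit vector $e$, and take $f(x)=x+\langle x,e\rangle x$, $F\equiv\{0\}$ and $\bar x=0$. Then $Df(0)=I$ and

$$Df(x)-Df(0)=\langle x,e\rangle I+\langle e,\cdot\rangle x.$$

Thus (7) holds with $L=2$. By the inverse function theorem, $f$ has the regularity required in Theorem 4.2(iii), which therefore applies with $B_0=I$. However, $Df(x)-Df(0)$ is not Hilbert–Schmidt when $\langle x,e\rangle\ne0$. Hence (7) is strictly weaker than the Lipschitz hypothesis of [2, Theorem 4.9].
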